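\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}

\title[Independent Fractional Erlang Queues]{Independent Fractional Erlang Queues and the Limit Laws of the Busy Fraction in $GI/GI/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all the possible limit laws of the fraction of time during which the server of a $GI/GI/1$ queue is busy, and their domains of attraction, with no moment or regularity assumption. Besides constants and Bernoulli laws there is exactly one two-parameter family. It arises if and only if the interarrival and service tails are regularly varying with the same index $-\nu\in(-1,0)$ and their ratio has a finite positive limit. This is the regime of the fractional Erlang queue, once its arrivals and services are made independent. In this regime we find the limit laws of the number of customers and of the waiting time, a dilogarithm formula for the limiting probability that the server is busy, and the tail index of the busy period. For the independent fractional Erlang queue we also give the Laplace transforms of the transient state probabilities. Finally, for the reflected difference of two independent fractional Poisson processes of the same index $\nu\in(1/2,1)$, we show that the mean number of busy periods passes from polynomial to logarithmic growth at the load $-2\cos\pi\nu$.
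\end{abstract}

\maketitle

\section{Introduction}
The $GI/GI/1$ queue is the basic model of a single server fed by a renewal stream of customers. When the service and interarrival times have finite means, with ratio $\rho$, in the long run the server is busy for a fraction $\min\{1,\rho\}$ of the time.

Fractional queues describe systems in which both means are infinite. Extending the fractional $M/M/1$ queue of \cite{CPP}, Ascione, Leonenko and Pirozzi \cite{ALP} ran the $M/E_k/1$ queue on the inverse of a $\nu$-stable subordinator. They proved that the interarrival times become Mittag-Leffler and the service times generalized Erlang, but also that the two are dependent. Indeed, arrivals and services share one clock and stop together.

Queues with independent clocks were considered later. Butt, Georgiou and Scalas \cite{BGS} studied recurrence and scaling limits for the reflected difference of two fractional Poisson processes. Ascione and Caputo \cite{AC}, who call that model \emph{restless}, proved functional limit theorems for it and for the $GI/GI/1$ queue with Mittag-Leffler times. Heavy traffic limits for the waiting times of successive customers, with infinite means, are given in \cite{Sz}. To our knowledge, the limit laws of the state of the queue at a large time have not been computed when the two tails are comparable.

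In this paper we compute these laws for the $GI/GI/1$ queue, and we classify the limits of the busy fraction for \emph{every} such queue. Our main result, Theorem \ref{thm:main}, shows that a limit which is neither constant nor Bernoulli occurs exactly when the two tails are regularly varying with a common index $-\nu\in(-1,0)$ and the ratio of the service tail to the interarrival tail tends to some $\rho\in(0,+\infty)$. Each of these limits is already attained by a fractional Erlang queue with independent clocks. In this regime the classical value $\min\{1,\rho\}$ is replaced by the strictly smaller number
\begin{equation*}
\lim_{t\to+\infty}\bP(\text{the server is busy at time }t)=\exp\left(\frac{1}{\pi\nu}\Im\operatorname{Li}_2\left(-\frac{e^{i\pi\nu}}{\rho}\right)\right).
\end{equation*}

The model for such a classification is the theorem of Lamperti \cite{La} on occupation times built from independent sojourns. It does not apply here, since a busy period and the following idle period are dependent, and our limit laws differ from his. The closest converse we know in fluctuation theory is that of Doney and Greenwood \cite{DG}, on ladder epochs and heights. Our starting point, the Wiener--Hopf description of the busy cycle and of the occupation time, is classical \cite{Ki,Ta,SBM}. The main new step is to show that scale invariance of the shape of one factor forces both Laplace exponents to be powers, apart from two degenerate cases.

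In Section \ref{sec2} we recall the factorization and some facts on Bernstein functions.

In Section \ref{sec3} we define the independent fractional Erlang queue and construct the limit laws.

In Section \ref{sec4} we obtain the Laplace transforms of its transient state probabilities, waiting time and busy period.

In Section \ref{sec5} we prove the classification.

In Section \ref{sec6}, for comparable regularly varying tails, we study the number of customers and the waiting time (Subsection \ref{sub61}), the mean queue length (Subsection \ref{sub62}) and the busy period (Subsection \ref{sub63}).

In Section \ref{sec7} we find the critical load of the restless queue with equal indices.

Section \ref{sec8} closes the paper with a sampling method for the limit laws of Subsection \ref{sub61}.

\section{Single-server queues}\label{sec2}
Let $(A_n)_{n\ge0}$ and $(S_n)_{n\ge1}$ be independent sequences of i.i.d. copies of two random variables $A$ and $S$ with values in $(0,+\infty)$. The system is empty at time $0$. Customer $n\ge1$ arrives at time $T_n=A_0+\dots+A_{n-1}$ and has service time $S_n$, and customers are served in order of arrival.

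Let $N(t)$ be the number of customers in the system. The total busy and idle times are
\begin{equation*}
Y(t)=\int_0^t\mathbf 1_{\{N(u)>0\}}du,\qquad J(t)=t-Y(t).
\end{equation*}
Let $U(t)$ be the time elapsed since the arrival of the customer in service, with $U(t)=0$ if $N(t)=0$. Let $W(t)$ be the work in the system, that is, the waiting time of a customer who would enter at time $t$. The process $t-U(t)$ is non-decreasing, and
\begin{equation}\label{eq:WU}
\{W(t)>x\}=\{U(t+x)\ge x\},\qquad x>0,
\end{equation}
since both events say that a customer who arrived by time $t$ is still present at time $t+x$.

The event that customer $n$ is in service at time $t$ does not depend on $A_n,A_{n+1},\dots$. Hence, if $\widetilde N$ is an independent copy of the counting process of the arrivals,
\begin{equation}\label{eq:NU}
N(t)\overset{d}{=}\mathbf 1_{\{N(t)>0\}}+\widetilde N(U(t)).
\end{equation}

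Put $\varphi(p)=1-\E e^{-pA}$, $\psi(q)=1-\E e^{-qS}$, $Z_n=\sum_{j=1}^n(S_j-A_j)$ and
\begin{equation*}
\tau=\inf\{n\ge1:Z_n<0\},\qquad \tau'=\inf\{n\ge1:Z_n\ge0\}.
\end{equation*}
The first busy period has length $B=S_1+\dots+S_\tau$. If it is finite, it is followed by an idle period of length $I=-Z_\tau$. For $v>0$ and $\Re p,\Re q\ge0$ define
\begin{align*}
K_v(p)&=1-\E[e^{-vB-pI};\tau<+\infty],\\
H_v(q)&=1-\E[e^{-v(A_1+\dots+A_{\tau'})-qZ_{\tau'}};\tau'<+\infty].
\end{align*}
The next identities are of a classical kind (see \cite{Ki,Ta,SBM}). We include their short proof.

\begin{lem}\label{lem:WH}
If $p+q=v$ and $\Re p,\Re q\ge0$, then
\begin{equation}\label{eq:WH}
1-(1-\varphi(p))(1-\psi(q))=K_v(p)H_v(q).
\end{equation}
Moreover, for all $v>0$ and all $p,q$ with positive real parts,
\begin{equation}\label{eq:G}
\begin{split}
G_v(p,q)&:=\int_0^{+\infty}e^{-vt}\E[e^{-(p-v)J(t)-(q-v)U(t)};N(t)>0]dt\\
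&=\frac{1-\varphi(p)}{K_v(p)H_v(q)}\cdot\frac{\psi(q)}{q}.
\end{split}
\end{equation}
\end{lem}
\begin{proof}
Let $w_n=e^{-v(A_1+\dots+A_n)-qZ_n}$. Reversing the order of the first $n$ pairs $(A_j,S_j)$ preserves $w_n$ and turns $\{\tau>n\}$ into the event that $n$ is a weak ascending ladder epoch. Therefore
\begin{equation}\label{eq:dual}
\sum_{n\ge0}\E[w_n;\tau>n]=\sum_{j\ge0}(1-H_v(q))^j=\frac1{H_v(q)}.
\end{equation}
If $p+q=v$, multiplying the left side by $(1-\varphi(p))(1-\psi(q))$ gives
\begin{equation*}
\sum_{n\ge1}\E[w_n;\tau\ge n]=\frac1{H_v(q)}-K_v(p),
\end{equation*}
and this is \eqref{eq:WH}.

For \eqref{eq:G}, split $[0,t]$ into the initial idle period, the completed cycles and the current busy period. The initial idle period contributes the factor $1-\varphi(p)$. Each cycle contributes $1-K_v(p)$, and summing over their number gives $1/K_v(p)$. On $\{\tau>n\}$, customer $n+1$ of a busy period arrives $A_1+\dots+A_n$ after its start and is in service while $U\in[Z_n,Z_n+S_{n+1})$. The integral of $e^{-qu}$ over this interval has conditional mean $e^{-qZ_n}\psi(q)/q$. We conclude by \eqref{eq:dual}.
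\end{proof}

The functions $\varphi,\psi,K_v,H_v$ are Bernstein functions, that is, they have the form
\begin{equation*}
f(z)=a_0+a_1z+\int_{(0,+\infty)}(1-e^{-zx})\Pi(dx),\qquad a_0,a_1\ge0,\ \Pi\ge0.
\end{equation*}
We will use the following facts (see \cite[Chapters 3 and 6]{SSV} and, for boundary values, \cite[Chapter III]{Ko}).
\begin{itemize}
\item[(B1)] A non-zero Bernstein function is analytic on $\Re z>0$, where it has positive real part and is $O(1+|z|)$. A sequence of Bernstein functions which is bounded at one point has a subsequence converging on $(0,+\infty)$ to a Bernstein function.
\item[(B2)] A Bernstein function is \emph{complete} if $\Pi$ has a completely monotone density. A positive function $f$ on $(0,+\infty)$ is complete Bernstein if and only if it extends analytically to $\C\setminus(-\infty,0]$ with $\Im f\ge0$ on the upper half-plane. In this case the non-tangential limit $f(-x+i0)$ is finite and non-zero for a.e. $x>0$. If $f(0+)>0$ and $\eta(x)=\frac1\pi\arg f(-x+i0)\in[0,1]$, then $\int_0^1\eta(x)x^{-1}dx<+\infty$ and
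\begin{equation*}
f(z)=f(0+)\exp\left(\int_0^{+\infty}\frac{z\,\eta(x)}{x(x+z)}dx\right).
\end{equation*}
\item[(B3)] (Luzin--Privalov.) A function analytic on the upper half-plane, with non-tangential limit $0$ on a set of positive measure, vanishes identically.
\end{itemize}

\section{Independent fractional Erlang queues}\label{sec3}
Let $\nu\in(0,1)$. We write $A\sim ML_\nu(\lambda)$ if $\bP(A>t)=E_\nu(-\lambda t^\nu)$, where $E_\nu$ is the Mittag-Leffler function. This tail is completely monotone:
\begin{equation}\label{eq:mix}
E_\nu(-\lambda t^\nu)=\int_0^{+\infty}e^{-xt}m(x)dx,\qquad m(x)=\frac{\sin\pi\nu}{\pi}\frac{\lambda x^{\nu-1}}{|\lambda+x^\nu e^{i\pi\nu}|^2}.
\end{equation}
The \emph{independent fractional Erlang queue} is the $GI/GI/1$ queue in which $A\sim ML_\nu(\lambda)$ and $S$ is the sum of $k$ independent $ML_\nu(k\mu)$ phases. These are the distributions found in \cite[Section 4]{ALP}, and
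\begin{equation*}
\varphi(p)=\frac{p^\nu}{\lambda+p^\nu},\qquad\psi(q)=1-\left(\frac{k\mu}{k\mu+q^\nu}\right)^k.
\end{equation*}

For $\nu\in[0,1]$ and $\rho\in(0,+\infty)$, we say that a $GI/GI/1$ queue satisfies $\cR(\nu,\rho)$ if
\begin{equation*}
\varphi\text{ is regularly varying at $0$ with index }\nu\quad\text{and}\quad\lim_{v\to0}\frac{\psi(v)}{\varphi(v)}=\rho.
\end{equation*}
By Karamata's theorems \cite[Section 1.7]{BGT}, for $\nu<1$ this means that $\bP(A>t)$ is regularly varying with index $-\nu$ and $\bP(S>t)/\bP(A>t)\to\rho$. For $\nu=1$ it means that $\E\min\{A,t\}$ is slowly varying and $\E\min\{S,t\}/\E\min\{A,t\}\to\rho$, which covers the case of finite means. The independent fractional Erlang queue satisfies $\cR(\nu,\lambda/\mu)$ for every $k$.

Let us construct the limit laws. Fix $\nu\in(0,1)$ and $\rho>0$, and put
\begin{equation}\label{eq:theta}
\theta(r)=\frac1\pi\arg(\rho+r^\nu e^{i\pi\nu}),\qquad\beta=\theta(1),\qquad b=\exp\left(\int_0^1\log r\,d\theta(r)\right).
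\end{equation}
The function $\theta$ is smooth on $(0,+\infty)$ and increases from $0$ to $\nu$. Integrating by parts and using $\operatorname{Li}_2(z)=-\int_0^1\log(1-zy)y^{-1}dy$, we get
\begin{equation*}
\log b=-\int_0^1\frac{\theta(r)}rdr=\frac1{\pi\nu}\Im\operatorname{Li}_2\left(-\frac{e^{i\pi\nu}}\rho\right).
\end{equation*}
Define also
\begin{align*}
\kappa(p)&=\rho\exp\left(\int_0^1\log\left(1+p\,\frac{1-r}r\right)d\theta(r)\right),\\
h(q)&=\exp\left(\int_1^{+\infty}\log\left(\frac1r+q\,\frac{r-1}r\right)d\theta(r)\right).
\end{align*}
Thus $\kappa(0+)=\rho$, $\kappa(1)=\rho/b$ and $h(1)=1$, and $\kappa(p)/p^\beta$ has a finite positive limit as $p\to+\infty$.

\begin{lem}\label{lem:fact}
The functions $\kappa$ and $h$ are complete Bernstein functions, and
\begin{equation}\label{eq:fact}
p^\nu+\rho(1-p)^\nu=\kappa(p)h(1-p),\qquad0<p<1.
\end{equation}
Moreover $b<\min\{1,\rho\}$.
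\end{lem}
\begin{proof}
On the upper half-plane each logarithm has imaginary part in $(0,\pi)$, and $d\theta$ has mass $\nu<1$. So (B2) gives the first claim. Applying (B2) to $\rho+z^\nu$ and integrating by parts, we have
\begin{equation*}
\rho+z^\nu=\rho\exp\left(\int_0^{+\infty}\log\left(1+\frac zr\right)d\theta(r)\right).
\end{equation*}
Take $z=p/(1-p)$, multiply by $(1-p)^\nu$ and split the integral at $r=1$ to obtain \eqref{eq:fact}. Clearly $b<1$. Letting $p\to1$ gives $b=\rho h(0+)<\rho$.
\end{proof}

Let $\Theta=d\theta+(1-\nu)\delta_{+\infty}$, a probability measure on $(0,+\infty]$. Let $(R_j)$ be i.i.d. with law $\Theta$, let $(\xi_j)$ be an independent sequence of i.i.d. uniform variables on $(0,1)$, and put $D_j=\xi_j\prod_{i<j}(1-\xi_i)$. Then $\sum_jD_j\delta_{R_j}$ is a Dirichlet process with parameter $\Theta$ \cite{Se}. The identity of Cifarelli and Regazzini \cite{CR} states that
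\begin{equation}\label{eq:CR}
\E\left[\frac1{\sum_jD_jf(R_j)}\right]=\exp\left(-\int\log f\,d\Theta\right)
\end{equation}
for every positive measurable $f$ bounded away from $0$ and $+\infty$. Define
\begin{equation*}
X^*=\sum_jD_j\min\{1,R_j\},\qquad U^*=\sum_jD_j\left(1-\frac1{R_j}\right)^+.
\end{equation*}
Both lie in $(0,1)$ almost surely. Note that $\min\{1,r\}$ and $(1-1/r)^+$ are the limits of $Y(t)/t$ and $U(t)/t$ in a queue with finite means and load $r$.

Choosing $f(r)=1+(p-1)(1-r)^++(q-1)(1-1/r)^+$ in \eqref{eq:CR}, we find
\begin{equation}\label{eq:joint}
\frac{\rho\,q^{\nu-1}}{\kappa(p)h(q)}=b\,\E\left[\frac1{1+(p-1)(1-X^*)+(q-1)U^*}\right],\qquad p,q>0.
\end{equation}
For $q=1$ and $p\to0$ this gives $b\,\E[1/X^*]=1$. We can therefore define a random pair $(X_{\nu,\rho},U_{\nu,\rho})$ by
\begin{equation}\label{eq:XU}
\E f(X_{\nu,\rho},U_{\nu,\rho})=b\,\E f(X^*,U^*)+b\,\E\left[\frac{1-X^*}{X^*}f(X^*,0)\right].
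\end{equation}

\begin{lem}\label{lem:dens}
The variable $X_{\nu,\rho}$ has mean $b$ and density
\begin{equation}\label{eq:densX}
\frac{b\sin\pi\theta(x)}{\pi x(1-x)^{1-\beta}}\exp\left(-\int_0^1\log|x-r|\,d\theta(r)\right),\qquad0<x<1.
\end{equation}
The variable $U_{\nu,\rho}$ has an atom of mass $1-b$ at $0$, and the rest of its law has density
\begin{equation*}
\frac{b\sin\pi\theta\left(\frac1{1-u}\right)}{\pi u^\beta(1-u)^{1-\nu}}\exp\left(-\int_1^{+\infty}\log\left|u-1+\frac1r\right|d\theta(r)\right),\qquad0<u<1.
\end{equation*}
\end{lem}
\begin{proof}
Let $F$ be the distribution function of $\min\{1,R_1\}$. By \eqref{eq:CR} and analytic continuation, $\E[1/(X^*+z)]=\exp(-\int\log(w+z)dF(w))$ for $\Im z>0$. Since $F$ is smooth on $(0,1)$, the limit at $z=-x+i0$ is locally uniform in $x\in(0,1)$. By Stieltjes inversion $X^*$ has density
\begin{equation*}
\frac{\sin\pi F(x)}\pi\exp\left(-\int\log|w-x|\,dF(w)\right).
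\end{equation*}
The same formula holds for $U^*$, with $F$ the distribution function of $(1-1/R_1)^+$. The claims now follow from \eqref{eq:XU}.
\end{proof}

\begin{rmk}
The density \eqref{eq:densX} is of order $x^{\nu-1}$ at $0$ and of order $(1-x)^{\beta-1}$ at $1$, with $\beta<\nu$. In Lamperti's laws the two exponents are equal.
\end{rmk}

\section{Transient state probabilities}\label{sec4}
For Mittag-Leffler arrivals the factors in \eqref{eq:WH} can be computed. We follow the idea of Rogers \cite{Ro} that completely monotone jumps give complete Bernstein factors. Put
\begin{equation*}
\vartheta_v(x)=\frac1\pi\arg\left(\lambda\psi(v+x)+x^\nu e^{i\pi\nu}\right),\qquad\Phi_v(p)=\exp\left(\int_0^{+\infty}\frac{p\,\vartheta_v(x)}{x(x+p)}dx\right),
\end{equation*}
and let $\vartheta_\infty$ be obtained from $\vartheta_v$ by replacing $\psi$ with $1$.

\begin{thm}\label{thm:exact}
Let $A\sim ML_\nu(\lambda)$ with $\nu\in(0,1)$, and let $S$ be arbitrary. For $v>0$ we have
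\begin{equation}\label{eq:K}
K_v(p)=\exp\left(-\int_0^{+\infty}\frac{\vartheta_v(x)-\vartheta_\infty(x)}{x+p}dx\right),\qquad p\ge0,
\end{equation}
which for $p=0$ is $1-\E e^{-vB}$. Moreover
\begin{equation*}
\int_0^{+\infty}e^{-vt}\bP(N(t)=0)dt=\frac1v\left(1-\frac1{\Phi_v(v)}\right),
\end{equation*}
and, for $0<q<v$ and $p=v-q$,
\begin{equation*}
\int_0^{+\infty}\!\!\int_0^{+\infty}e^{-vt-qx}\bP(W(t)>x)dx\,dt=\frac1{p\,\Phi_v(v)}\left(\frac{\lambda\psi(q)\Phi_v(p)}{q(p^\nu+\lambda\psi(q))}-\frac1v\right).
\end{equation*}
\end{thm}
\begin{proof}
Conditioning on all the variables but the last interarrival time of the cycle, we have
\begin{equation*}
\E[e^{-vB};I>y]=\sum_{n\ge1}\E\left[e^{-v(S_1+\dots+S_n)}E_\nu(-\lambda(Z_{n-1}+S_n+y)^\nu);\tau\ge n\right].
\end{equation*}
By \eqref{eq:mix} this is completely monotone in $y$, so $K_v$ is a complete Bernstein function. Eq. \eqref{eq:WH} reads
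\begin{equation}\label{eq:WHML}
K_v(p)H_v(v-p)=\frac{p^\nu+\lambda\psi(v-p)}{p^\nu+\lambda},
\end{equation}
and it extends to $\{\Re p<v\}\setminus(-\infty,0]$. Since $H_v(v+x)>0$, we obtain $\arg K_v(-x+i0)=\pi(\vartheta_v(x)-\vartheta_\infty(x))$. Then (B2) and $K_v(+\infty)=1$ give \eqref{eq:K}.

Applying (B2) also to $\lambda+p^\nu$, we get $K_v(p)=K_v(0)(1-\varphi(p))\Phi_v(p)$. Together with \eqref{eq:G} and \eqref{eq:WHML}, this yields
\begin{equation}\label{eq:GML}
G_v(v,q)=\frac{\lambda\Phi_v(p)}{\Phi_v(v)(p^\nu+\lambda\psi(q))}\cdot\frac{\psi(q)}q,\qquad p=v-q,\quad0\le\Re p<v.
\end{equation}
The case $q=v$ is the second formula. By \eqref{eq:WU}, the double integral in the statement equals $(G_v(v,q)-G_v(v,v))/p$, which gives the third.
\end{proof}

\begin{rmk}
If we put $\nu=1$, then $\vartheta_v$ becomes the indicator of $x>x_0$, where $x_0$ solves Tak\'acs' equation $x_0=\lambda\psi(v+x_0)$. Then $\Phi_v(p)=1+p/x_0$, and the transform of $\bP(N(t)=0)$ is $1/(v+x_0)$, as in the $M/G/1$ queue.
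\end{rmk}

As in \cite{ALP}, we say that the customer in service is in phase $s$ if $s$ of the $k$ phases are still to be completed.

\begin{thm}
In the independent fractional Erlang queue, let $P_{n,s}(t)$ be the probability that $N(t)=n$ and the phase is $s$, where $n\ge1$ and $1\le s\le k$. Its Laplace transform at $v>0$ is
\begin{equation*}
\frac1{2\pi i\,\Phi_v(v)}\int_{\frac v2-i\infty}^{\frac v2+i\infty}\frac{\lambda^np^{\nu-1}}{(\lambda+p^\nu)^n}\,\frac{(k\mu)^{k-s}q^{\nu-1}}{(k\mu+q^\nu)^{k-s+1}}\,\frac{\Phi_v(p)}{p^\nu+\lambda\psi(q)}\,dp,
\end{equation*}
where $q=v-p$.
\end{thm}
\begin{proof}
Put
\begin{equation*}
a(u)=e^{-vu}\sum_{j\ge1}\E[e^{-vT_j};\text{customer $j$ is in phase $s$ at time }T_j+u].
\end{equation*}
By the independence used for \eqref{eq:NU}, the required transform equals
\begin{equation*}
\int_0^{+\infty}a(u)\bP(\widetilde N(u)=n-1)du.
\end{equation*}
The second factor has Laplace transform $\lambda^{n-1}p^{\nu-1}/(\lambda+p^\nu)^n$. Repeating the proof of \eqref{eq:G} with phase $s$ in place of the whole service, we see that $\int_0^{+\infty}e^{pu}a(u)du$ is given by \eqref{eq:GML} with $\psi(q)/q$ replaced by $(k\mu)^{k-s}q^{\nu-1}/(k\mu+q^\nu)^{k-s+1}$. Both $e^{vu/2}a(u)$ and $e^{-vu/2}\bP(\widetilde N(u)=n-1)$ are bounded by a multiple of $e^{-vu/2}$, so Parseval's identity concludes the proof.
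\end{proof}

\section{Limit laws of the busy fraction}\label{sec5}
In this section $A$ and $S$ are arbitrary, and $\Rightarrow$ denotes convergence in law as $t\to+\infty$. We need three lemmas.

\begin{lem}\label{lem:taub}
Let $\Xi(t)$ be a non-decreasing process with $0\le\Xi(t)\le Ct$ for a constant $C$. Suppose that, for every $w>0$,
\begin{equation*}
\Lambda(w)=\lim_{\varepsilon\to0}\varepsilon\int_0^{+\infty}e^{-\varepsilon wt}\,\E e^{-\varepsilon\Xi(t)}dt
\end{equation*}
exists. Then $\Xi(t)/t\Rightarrow\Xi$, where the law of $\Xi$ is determined by $\E[1/(w+\Xi)]=\Lambda(w)$.
\end{lem}
\begin{proof}
The functions $f_\varepsilon(u)=\E e^{-\varepsilon\Xi(u/\varepsilon)}$ are non-increasing and bounded by $1$, and their Laplace transforms tend to $\Lambda$. By Helly's theorem and uniqueness of Laplace transforms, they converge to a monotone function $f$ at its continuity points. At such a point $u$, taking $\varepsilon=u/t$ gives $\E e^{-u\Xi(t)/t}\to f(u)$. Since $\Xi(t)/t$ is bounded, it converges in law, and $f(u)=\E e^{-u\Xi}$.
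\end{proof}

Put $c(\varepsilon)=\varphi(\varepsilon)+\psi(\varepsilon)$. By (B1), every sequence $\varepsilon\to0$ has a subsequence along which
\begin{equation*}
\frac{\varphi(\varepsilon p)}{c(\varepsilon)}\to\varphi_*(p),\qquad\frac{\psi(\varepsilon q)}{c(\varepsilon)}\to\psi_*(q),\qquad p,q>0,
\end{equation*}
where $\varphi_*,\psi_*$ are Bernstein functions with $\varphi_*(1)+\psi_*(1)=1$. We call $(\varphi_*,\psi_*)$ a \emph{limit pair}. Condition $\cR(\nu,\rho)$ holds if and only if the only limit pair is $(p^\nu,\rho q^\nu)/(1+\rho)$.

\begin{lem}\label{lem:limit}
For each limit pair and each $v>0$ there is a unique pair of Bernstein functions $\kappa_v,h_v$ such that $h_v(v)=1$ and
\begin{equation}\label{eq:limWH}
\varphi_*(p)+\psi_*(v-p)=\kappa_v(p)h_v(v-p),\qquad0<p<v.
\end{equation}
Along the sequence that defines the limit pair, for all $p,q>0$,
\begin{equation}\label{eq:conv}
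\frac{K_{\varepsilon v}(\varepsilon p)H_{\varepsilon v}(\varepsilon v)}{c(\varepsilon)}\to\kappa_v(p),\qquad\frac{H_{\varepsilon v}(\varepsilon q)}{H_{\varepsilon v}(\varepsilon v)}\to h_v(q),
\end{equation}
and consequently
\begin{equation}\label{eq:convG}
\varepsilon G_{\varepsilon v}(\varepsilon p,\varepsilon q)\to\frac{\psi_*(q)}{q\,\kappa_v(p)h_v(q)}.
\end{equation}
\end{lem}
\begin{proof}
The two ratios in \eqref{eq:conv} are Bernstein functions. By \eqref{eq:WH}, their product at $q=v-p$ tends to $\varphi_*(p)+\psi_*(v-p)>0$. The second ratio equals $1$ at $v$, so by concavity it is at least $1/2$ at $v/2$. Hence the first is bounded at $v/2$. By (B1), every subsequence has a further subsequence along which both converge, and the limits satisfy \eqref{eq:limWH}.

It remains to prove uniqueness. Let $\widetilde\kappa,\widetilde h$ be a second solution. By (B1), the function $\log\kappa_v(p)-\log\widetilde\kappa(p)$ is analytic on $\Re p>0$, and $\log\widetilde h(v-p)-\log h_v(v-p)$ is analytic on $\Re p<v$. They agree on the common strip, and their imaginary parts are bounded by $\pi$. They thus define a constant entire function, whose value at $p=0$ is $0$. Finally, \eqref{eq:convG} follows from \eqref{eq:G}.
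\end{proof}

\begin{lem}\label{lem:crit}
Let $X$ take values in $[0,1]$ and put $g(z)=\E[X/(X+z(1-X))]$. Then $Y(t)/t\Rightarrow X$ if and only if every limit pair satisfies
\begin{equation}\label{eq:crit}
\frac{\psi_*(v)}{\kappa_v(p)}=g\left(\frac pv\right),\qquad p,v>0.
\end{equation}
\end{lem}
\begin{proof}
The convergence $Y(t)/t\Rightarrow X$ is equivalent to
\begin{equation}\label{eq:double}
\varepsilon\int_0^{+\infty}\E e^{-\varepsilon vY(t)-\varepsilon pJ(t)}dt\to\E\left[\frac1{vX+p(1-X)}\right],\qquad p,v>0.
\end{equation}
One implication is dominated convergence. The other is Lemma \ref{lem:taub} for $J$, with $p=v+1$. Integrating the time derivative of $e^{-vY(t)-pJ(t)}$, we also have
\begin{equation*}
p\int_0^{+\infty}\E e^{-vY(t)-pJ(t)}dt-1=(p-v)G_v(p,v).
\end{equation*}
So \eqref{eq:double} is equivalent to $\varepsilon G_{\varepsilon v}(\varepsilon p,\varepsilon v)\to g(p/v)/v$ for $p\ne v$. By \eqref{eq:convG} and continuity in $p$, this is \eqref{eq:crit}.
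\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
In a $GI/GI/1$ queue started empty, $Y(t)/t$ converges in law if and only if one of the following conditions holds.
\begin{enumerate}
\item[(i)] $\cR(\nu,\rho)$ holds with $0<\nu<1$. The limit is $X_{\nu,\rho}$, with density \eqref{eq:densX}.
\item[(ii)] $\cR(0,\rho)$ holds. The limit is Bernoulli with mean $\rho/(1+\rho)$.
\item[(iii)] $\cR(1,\rho)$ holds with $\rho<1$. The limit is the constant $\rho$.
\item[(iv)] $\psi(v)/\varphi(v)\to0$ as $v\to0$. The limit is $0$.
\item[(v)] As $v\to0$,
\begin{equation*}
\frac{2\varphi(v)-\varphi(2v)}{\psi(v)}\to0\quad\text{and}\quad\limsup\frac{a\varphi(v)-\psi(av)}{\psi(v)}\le0\ \text{ for all }a\ge1.
\end{equation*}
The limit is $1$.
\end{enumerate}
In case (i), the limit law determines $\nu$ and $\rho$.
\end{thm}
\begin{proof}
Condition (iv) says that $\psi_*=0$ for every limit pair. Condition (v) says that every limit pair satisfies
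\begin{equation}\label{eq:v}
\varphi_*(p)=a_1p,\qquad\psi_*(q)\ge a_1q,\qquad p,q>0,
\end{equation}
for some $a_1\ge0$, which may depend on the pair. Indeed, each of (v) and \eqref{eq:v} implies $\psi_*(1)\ge1/2$; a Bernstein function is linear exactly when $2\varphi_*(1)=\varphi_*(2)$; and $\psi_*(q)/q$ is non-increasing.

\emph{Sufficiency.} We exhibit the factors in \eqref{eq:limWH} and apply Lemma \ref{lem:crit}. In case (i), Lemma \ref{lem:fact} gives
\begin{equation}\label{eq:stable}
\kappa_v(p)=\frac{v^\nu\kappa(p/v)}{1+\rho},\qquad h_v(q)=h(q/v).
\end{equation}
So \eqref{eq:crit} holds with $g=\rho/\kappa$. By \eqref{eq:joint} and \eqref{eq:XU}, this is the function $g$ of $X_{\nu,\rho}$.

In case (ii), $\kappa_v=h_v=1$ and $g=\rho/(1+\rho)$. In case (iii), $h_v=1$ and $\kappa_v(p)=(\rho v+(1-\rho)p)/(1+\rho)$, so $g(z)=\rho/(\rho+z(1-\rho))$. In case (iv), $g=0$. In case (v), the drift of $\psi_*$ is at least $a_1$, so $h_v(q)=(a_1v+\psi_*(q)-a_1q)/\psi_*(v)$ is a Bernstein function. Then $\kappa_v=\psi_*(v)$ and $g=1$.

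\emph{Necessity.} Suppose that $Y(t)/t\Rightarrow X$. If $X=0$ a.s., then \eqref{eq:crit} gives (iv). Otherwise $\psi_*>0$ for every limit pair. The function $g$ is analytic on $\C\setminus(-\infty,0]$. It is either a positive constant or has negative imaginary part on the upper half-plane. Thus $f=1/g$ is a complete Bernstein function, with $f(0+)=1/\bP(X>0)$. Let $\eta$ be associated with $f$ as in (B2).

Fix a limit pair. By \eqref{eq:limWH} and \eqref{eq:crit},
\begin{equation}\label{eq:key}
\varphi_*(p)+\psi_*(v-p)=\psi_*(v)\,h_v(v-p)\,f(p/v).
\end{equation}
All the terms other than $\varphi_*$ are analytic on $\{\Re p<v\}\setminus(-\infty,0]$. Hence $\varphi_*$ extends analytically to $\C\setminus(-\infty,0]$, and for every $v>0$ Eq. \eqref{eq:key} holds on the former domain.

Taking $v=1$, we see that the non-tangential limit $\varphi_+(x)=\varphi_*(-x+i0)$ is finite for all $x$ in a set $E\subseteq(0,+\infty)$ of full measure. Fixing $x\in E$ and varying $v$, we then see that $f_+(y)=f(-y+i0)$ exists for every $y>0$, and that
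\begin{equation}\label{eq:bdry}
\varphi_+(x)+\psi_*(v+x)=\psi_*(v)\,h_v(v+x)\,f_+(x/v),\qquad x\in E,\ v>0.
\end{equation}
The factor $\psi_*(v)h_v(v+x)$ is positive, and the imaginary part of the left side does not depend on $v$. So either $\Im f_+>0$ everywhere or $f_+$ is real everywhere. Which alternative holds depends only on the law of $X$.

\emph{First alternative: $\Im f_+>0$.} Then $\Im\varphi_+>0$ on $E$. For $r>1$, let $w(r)$ be the cotangent of the argument of $f_+(1/(r-1))$. Comparing arguments in \eqref{eq:bdry}, with $v+x=rx$, we get
\begin{equation}\label{eq:fe}
\psi_*(rx)=w(r)\,\Im\varphi_+(x)-\Re\varphi_+(x),\qquad x\in E,\ r>1.
\end{equation}
If $\psi_*$ were constant, then $\eta$ would be a constant in $(0,1)$, against the integrability in (B2). So $\psi_*'>0$, and $w$ is smooth with $w'>0$. Differentiating \eqref{eq:fe} twice in $r$ gives
\begin{equation*}
\frac{rx\,\psi_*''(rx)}{\psi_*'(rx)}=\frac{r\,w''(r)}{w'(r)}.
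\end{equation*}
The right side does not depend on $x$, and $E$ is dense. Hence $q\psi_*''(q)/\psi_*'(q)$ is a constant, which we call $\nu-1$. Since $\psi_*$ is concave and bounded near $0$, we have $0<\nu\le1$ and $\psi_*(q)=b_0+b_1q^\nu$, with $b_0\ge0$ and $b_1>0$.

Now \eqref{eq:fe} becomes
\begin{equation*}
w(r)=\frac{b_0+\Re\varphi_+(x)}{\Im\varphi_+(x)}+\frac{b_1x^\nu}{\Im\varphi_+(x)}\,r^\nu,
\end{equation*}
so neither coefficient depends on $x$. This means that $\varphi_+(x)+b_0=\zeta x^\nu$ on $E$, for a constant $\zeta$ with $\Im\zeta>0$. By (B3), $\varphi_*(p)+b_0=\zeta e^{-i\pi\nu}p^\nu$ on the upper half-plane, and by continuity for $p>0$. Letting $p\to0$ gives $b_0=0$. Moreover $\zeta e^{-i\pi\nu}$ is real and positive, which excludes $\nu=1$.

The limit pair is therefore $(p^\nu,\rho q^\nu)/(1+\rho)$ for some $\nu\in(0,1)$ and $\rho>0$, and
\begin{equation*}
w(r)=\frac{\cos\pi\nu+\rho r^\nu}{\sin\pi\nu}.
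\end{equation*}
The function $w$ depends only on the law of $X$, and it determines $\nu$ and $\rho$. So all the limit pairs coincide, and (i) holds.

\emph{Second alternative: $f_+$ is real.} Fix $x\in E$. By \eqref{eq:bdry}, $f_+(y)$ has the sign of $\varphi_+(x)+\psi_*(x+x/y)$, which is non-increasing in $y$. Since $f_+\ne0$ a.e., $\eta$ is a.e. the indicator of $(y_0,+\infty)$ for some $y_0\le+\infty$. By (B2), $y_0>0$ and $f(z)=f(0+)(1+z/y_0)$.

Then \eqref{eq:key} and (B1) show that $\varphi_*$ extends to an entire function which is $O(1+|p|^2)$. It is thus a polynomial. Being a Bernstein function, it equals $a_0+a_1p$ with $a_0,a_1\ge0$. Eq. \eqref{eq:key} now holds for all real $p<v$.

If $y_0<+\infty$, taking $p=-vy_0$ gives $\psi_*((1+y_0)v)=a_1y_0v-a_0$ for all $v>0$. Hence $a_0=0$, and the pair is $(p,\rho q)/(1+\rho)$ with $\rho=y_0/(1+y_0)$. As $y_0$ depends only on the law of $X$, (iii) holds.

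If $y_0=+\infty$, then $f$ is a constant $f_0\ge1$. Taking $p=0$ in \eqref{eq:key} gives $a_0=(f_0-1)\psi_*(v)$ for all $v>0$. Taking $p=v-q$ shows that $\psi_*(q)-a_1q$ is non-decreasing. If $f_0>1$, then $\psi_*$ is constant and $a_1=0$, so (ii) holds with $\rho=1/(f_0-1)$. If $f_0=1$, then $a_0=0$ and \eqref{eq:v} holds, which is (v).
\end{proof}

\begin{rmk}
With finite means, (iii) holds if $\E S<\E A$ and (v) holds otherwise. We recover the classical limit $\min\{1,\rho\}$.
\end{rmk}

\section{Some features of queues with comparable tails}\label{sec6}
Throughout this section we assume $\cR(\nu,\rho)$ with $0<\nu<1$. By \eqref{eq:WH} we have $K_v(0)H_v(v)=\psi(v)$. Thus \eqref{eq:conv}, \eqref{eq:convG} and \eqref{eq:stable} give, as $\varepsilon\to0$,
\begin{equation}\label{eq:ratios}
\frac{K_{\varepsilon v}(\varepsilon p)}{K_{\varepsilon v}(0)}\to\frac{\kappa(p/v)}\rho,\qquad\varepsilon G_\varepsilon(\varepsilon p,\varepsilon q)\to\frac{\rho\,q^{\nu-1}}{\kappa(p)h(q)}.
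\end{equation}

\subsection{Number of customers and waiting time}\label{sub61}
\begin{thm}\label{thm:state}
Under $\cR(\nu,\rho)$ with $0<\nu<1$, we have
\begin{equation*}
\left(\frac{Y(t)}t,\frac{U(t)}t\right)\Rightarrow(X_{\nu,\rho},U_{\nu,\rho}),\qquad\lim_{t\to+\infty}\bP(N(t)>0)=b.
\end{equation*}
\end{thm}
\begin{proof}
Write $(X,U)$ for the pair defined in \eqref{eq:XU}. We claim that, for $x,y>-1$,
\begin{equation*}
\varepsilon\int_0^{+\infty}e^{-\varepsilon t}\,\E e^{-\varepsilon xJ(t)-\varepsilon yU(t)}dt\to\E\left[\frac1{1+x(1-X)+yU}\right].
\end{equation*}
For $y=0$ this follows from Theorem \ref{thm:main}. Since $U(t)=0$ when $N(t)=0$, the left side differs from its value at $y=0$ by $\varepsilon G_\varepsilon(\varepsilon p,\varepsilon q)-\varepsilon G_\varepsilon(\varepsilon p,\varepsilon)$, where $p=1+x$ and $q=1+y$. So the claim follows from \eqref{eq:ratios}, \eqref{eq:joint} and \eqref{eq:XU}.

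For $a,a'\ge0$, the process $\Xi(t)=aJ(t)+a'(t-U(t))$ is non-decreasing. Use the claim with $\varepsilon(w+a')$ in place of $\varepsilon$, $x=a/(w+a')$ and $y=-a'/(w+a')$. Lemma \ref{lem:taub} gives $\Xi(t)/t\Rightarrow a(1-X)+a'(1-U)$. Hence the joint Laplace transforms converge, and the first statement follows. In particular
\begin{equation*}
\liminf_{t\to+\infty}\bP(N(t)>0)\ge\bP(U>0)=b.
\end{equation*}

For the opposite bound, let $I(t)$ be the age of the current idle period, with $I(t)=0$ if $N(t)>0$. The decomposition into cycles used for \eqref{eq:G} gives
\begin{equation*}
\int_0^{+\infty}e^{-vt}\,\E e^{-(p-v)I(t)}dt=G_v(v,v)+\frac{\varphi(p)}p+(1-\varphi(v))\frac{K_v(p)-K_v(0)}{pK_v(v)}.
\end{equation*}
Replace $(v,p)$ with $(\varepsilon v,\varepsilon p)$ and multiply by $\varepsilon$. By \eqref{eq:ratios}, the result converges for all $v,p>0$. Lemma \ref{lem:taub}, applied to the non-decreasing process $t-I(t)$ with $v=w+1$ and $p=w$, shows that $I(t)/t$ has a limit $I_\infty$ in law. Taking now $v=1$, we find
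\begin{equation*}
\E\left[\frac1{1+(p-1)I_\infty}\right]=b+\frac bp\left(\frac{\kappa(p)}\rho-1\right).
\end{equation*}
As $p\to+\infty$ we have $\kappa(p)=O(p^\beta)$, so $\bP(I_\infty=0)=b$. Therefore $\liminf\bP(N(t)=0)\ge\bP(I_\infty>0)=1-b$.
\end{proof}

Let $L_\nu$ be the inverse of a subordinator $\sigma_\nu$ with Laplace exponent $v^\nu$, independent of $U_{\nu,\rho}$.

\begin{cor}\label{cor:NW}
Under the same assumption,
\begin{equation*}
\varphi(1/t)N(t)\Rightarrow U_{\nu,\rho}^\nu\,L_\nu(1),\qquad\frac{W(t)}t\Rightarrow\frac{U_{\nu,\rho}}{1-U_{\nu,\rho}}.
\end{equation*}
\end{cor}
\begin{proof}
The limit theorem for renewal counts \cite[Section XI.5]{Fe} states that $\varphi(1/t)\widetilde N(t)\Rightarrow L_\nu(1)$. By regular variation and monotonicity, $\varphi(1/t)\widetilde N(u_tt)\Rightarrow u^\nu L_\nu(1)$ whenever $u_t\to u\in[0,1]$. The first claim follows by conditioning on $U(t)$ in \eqref{eq:NU}. By \eqref{eq:WU} and Lemma \ref{lem:dens}, $\bP(W(t)>xt)\to\bP(U_{\nu,\rho}>x/(1+x))$ for all $x>0$, which is the second claim.
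\end{proof}

\begin{rmk}
In the time-changed queue of \cite{ALP}, the probability that the server is busy tends to $\min\{1,\lambda/\mu\}$, and for $\lambda<\mu$ the number of customers converges in law. Both facts are inherited from the $M/E_k/1$ queue, because $L_\nu(t)\to+\infty$. With independent clocks, at every load the queue is empty with limiting probability $1-b$ and has length of order $t^\nu$ otherwise. For $\nu=1/2$ and $\lambda=\mu$ we get $b=e^{-2\mathrm G/\pi}\approx0.558$, where $\mathrm G$ is Catalan's constant.
\end{rmk}

\subsection{Mean queue length}\label{sub62}
\begin{thm}
Under $\cR(\nu,\rho)$ with $0<\nu<1$, as $t\to+\infty$,
\begin{equation*}
\E N(t)\sim\frac{1-b/\rho}{\Gamma(1+\nu)\,\varphi(1/t)}.
\end{equation*}
For the independent fractional Erlang queue, $\E N(t)\sim(\lambda-\mu b)t^\nu/\Gamma(1+\nu)$.
\end{thm}
\begin{proof}
The mean number of arrivals has Laplace--Stieltjes transform $(1-\varphi(v))/\varphi(v)$. A service starting at time $u$ contributes on average $e^{-vu}\psi(v)$ to $vG_v(v,v)$, and $e^{-vu}(1-\psi(v))$ to the transform of the number of departures. By \eqref{eq:ratios}, the latter transform is therefore
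\begin{equation*}
vG_v(v,v)\frac{1-\psi(v)}{\psi(v)}\sim\frac b{\rho\,\varphi(v)},\qquad v\to0.
\end{equation*}
Apply Karamata's Tauberian theorem to the two non-decreasing means and subtract, recalling that $b<\rho$.
\end{proof}

\subsection{Distribution of the busy period}\label{sub63}
\begin{thm}
Under $\cR(\nu,\rho)$ with $0<\nu<1$, the busy period is almost surely finite, and $\bP(B>t)$ is regularly varying with index $-\beta$, where $\beta=\frac1\pi\arg(\rho+e^{i\pi\nu})$.
\end{thm}
\begin{proof}
Fix $a>1$. From the definition of $K$ and the concavity of $v\mapsto K_v(0)$,
\begin{equation*}
0\le K_{\varepsilon a}(\varepsilon p)-K_\varepsilon(\varepsilon p)\le K_{\varepsilon a}(0)\le aK_\varepsilon(0).
\end{equation*}
Let $\ell\in[1,a]$ be a limit point of $K_{\varepsilon a}(0)/K_\varepsilon(0)$ as $\varepsilon\to0$. Dividing by $K_\varepsilon(0)$ and using \eqref{eq:ratios}, we get $|\ell\kappa(p/a)-\kappa(p)|\le a\rho$ for all $p>0$. Letting $p\to+\infty$ gives $\ell=a^\beta$. So $K_v(0)=1-\E e^{-vB}$ is regularly varying at $0$ with index $\beta\in(0,1)$. In particular it tends to $0$, and \cite[Corollary 8.1.7]{BGT} gives the tail.
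\end{proof}

As $\rho$ increases from $0$ to $+\infty$, the exponent $\beta$ decreases continuously from $\nu$ to $0$. It equals $\nu/2$ at $\rho=1$.

\section{The restless queue}\label{sec7}
There is a second way to separate the clocks \cite{BGS,AC}. Let $A\sim ML_\nu(\lambda)$ and $S\sim ML_\nu(\mu)$, with $0<\nu<1$ and $\rho=\lambda/\mu$. In the restless queue the clock of the server never stops: at each time $\Sigma_j=S_1+\dots+S_j$ the first customer in line, if there is one, leaves. Let $d_n$ be the departure time of customer $n$, and put
\begin{equation*}
M_v(q)=\sum_{n\ge1}\E e^{-vT_n-q(d_n-T_n)}.
\end{equation*}
We keep the notation $K_v,H_v$ for the factors in \eqref{eq:WH}. The first is given by \eqref{eq:K}. As ties have probability zero, the second is given by the same formula with $\lambda$ and $\mu$ exchanged. The next proof adapts the Wiener--Hopf treatment of oscillating random walks \cite{Ke}.

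\begin{lem}\label{lem:rest}
Let $u(p)=(1-\varphi(p))/K_v(p)$ and $c_0=\mu\sin(\pi\nu)/\pi$. For $v,q>0$,
\begin{equation*}
M_v(q)=\frac{c_0\psi(q)}{H_v(q)}\int_0^{+\infty}\frac{u(v+y)}{y^\nu(q+y)}dy.
\end{equation*}
\end{lem}
\begin{proof}
Consider a walk on pairs $(n,j)$ started at $(1,1)$. If $\Sigma_j>T_n$, then $d_n=\Sigma_j$ and the walk moves to $(n+1,j+1)$. Otherwise it moves to $(n,j+1)$. For $p+q=v$, give each visited pair the weight $e^{-pT_n-q\Sigma_j}$. The pairs of the first kind have mean total weight $M_v(q)$. Let $V(p)$ be the mean total weight of the others, whose weights can be written as $e^{-v\Sigma_j-p(T_n-\Sigma_j)}$. The functions $M_v$ and $V$ are bounded and analytic on the right half-plane.

Each step uses fresh variables. So, for $0<\Re p<v$,
\begin{equation*}
M_v(q)+V(p)=(1-\varphi(p))(1-\psi(q))(1+M_v(q))+(1-\psi(q))V(p).
\end{equation*}
Use \eqref{eq:WH}, divide by $\psi(q)K_v(p)$, and note that
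\begin{equation*}
\frac{1-\psi(q)}{\psi(q)}=\frac\mu{q^\nu}=c_0\int_0^{+\infty}\frac{dy}{y^\nu(q+y)}.
\end{equation*}
We obtain
\begin{equation*}
\frac{M_v(q)H_v(q)}{\psi(q)}-c_0\int_0^{+\infty}\frac{u(v+y)}{y^\nu(q+y)}dy=c_0\int_0^{+\infty}\frac{u(p)-u(v+y)}{y^\nu(v+y-p)}dy-\frac{V(p)}{K_v(p)}.
\end{equation*}
The left side is analytic for $\Re q>0$ and bounded for $\Re q\ge v/2$. The right side is analytic for $\Re p>0$. It is bounded for $\Re p\ge v/2$, because there $|K_v|\ge K_v(0)$ and $u,u'$ are bounded, so that the difference quotient is $O(1/(1+|v+y-p|))$. By Liouville's theorem both sides are constant. Letting $q\to+\infty$ shows that the constant is $0$.
\end{proof}

We write $f\asymp g$ if $f/g$ stays between two positive constants depending only on $\nu,\lambda,\mu$.

\begin{thm}
Let $C(t)$ be the mean number of busy periods completed by time $t$ in this restless queue, and let $\beta$ be as in \eqref{eq:theta}. As $t\to+\infty$,
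\begin{equation*}
C(t)\asymp\begin{cases}t^{\nu+\beta-1}&\rho<-2\cos\pi\nu,\\(\log t)^2&\rho=-2\cos\pi\nu,\\\log t&\rho>-2\cos\pi\nu.\end{cases}
\end{equation*}
The first two cases occur only for $\nu>1/2$, and in the first the exponent is positive.
\end{thm}
\begin{proof}
Let $0<v\le1/4$. The definition of $\vartheta_v$ shows that, uniformly in $v$, the difference $\vartheta_v(x)-\vartheta_\infty(x)\in[0,1]$ is $\beta+O(v/x+x^\nu)$ for $v\le x\le1$ and is $O(x^{-\nu})$ for $x\ge1$. Exchanging $\lambda$ and $\mu$ turns $\beta$ into $\nu-\beta$. Hence \eqref{eq:K} gives
\begin{equation*}
K_v(p)\asymp\min\{p,1\}^\beta,\qquad H_v(p)\asymp\min\{p,1\}^{\nu-\beta},\qquad p\ge v.
\end{equation*}

Customer $n$ leaves the system empty if and only if $A_n>d_n-T_n$, and $A_n$ is independent of $(T_n,d_n)$. By \eqref{eq:mix}, the Laplace--Stieltjes transform of $C$ is $\widehat C(v)=\int_0^{+\infty}M_v(v+x)m(x)dx$. By Lemma \ref{lem:rest},
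\begin{equation*}
\widehat C(v)\asymp\int_0^{+\infty}\!\!\int_0^{+\infty}\frac{x^{\nu-1}\min\{v+x,1\}^\beta}{(1+x)^{2\nu}}\,\frac{y^{-\nu}\min\{v+y,1\}^{-\beta}}{(1+y)^\nu}\,\frac{dx\,dy}{v+x+y}.
\end{equation*}
For fixed $y$, the ranges $x<v$ and $x>1$ contribute at most a constant times the ranges $(v,2v)$ and $(1/2,1)$ respectively. For fixed $x\in(v,1)$, the same is true in $y$. So, with $\delta=\nu+\beta-1>-1$,
\begin{equation*}
\widehat C(v)\asymp\int_v^1\!\!\int_v^1\left(\frac xy\right)^\delta\frac x{x+y}\,\frac{dx}x\,\frac{dy}y.
\end{equation*}
Put $x=e^{-s}$ and $y=e^{-s'}$. The integrand is of order $e^{\delta(s'-s)}$ for $s'>s$, and of order $e^{-(1+\delta)(s-s')}$ for $s'<s$. Thus $\widehat C(v)$ is of order $v^{-\delta}$, $\log^2(1/v)$ or $\log(1/v)$, according as $\delta$ is positive, zero or negative.

Since $C$ is non-decreasing and $\widehat C$ is comparable to a regularly varying function, $C(t)\asymp\widehat C(1/t)$ by \cite[Theorem 2.10.2]{BGT}. Finally, $\delta$ has the sign of
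\begin{equation*}
\cot\pi(1-\nu)-\cot\pi\beta=-\frac{\rho+2\cos\pi\nu}{\sin\pi\nu}.\qedhere
\end{equation*}
\end{proof}

\section{Simulation of the limit laws}\label{sec8}
The function $\theta$ has an elementary inverse, so $U_{\nu,\rho}$ can be sampled from its definition without running the queue.
\begin{enumerate}
\item[Step 1] With probability $1-b$, return $0$.
\item[Step 2] Otherwise draw independent uniform variables $\xi_j,\xi_j'$ on $(0,1)$, and put $D_j=\xi_j\prod_{i<j}(1-\xi_i)$.
\item[Step 3] Put $R_j=(\rho\sin\pi\xi_j'/\sin\pi(\nu-\xi_j'))^{1/\nu}$ if $\xi_j'<\nu$, and $R_j=+\infty$ otherwise.
\item[Step 4] Return $\sum_jD_j(1-1/R_j)^+$.
\end{enumerate}
Stopping the sum after $n$ terms gives a mean error of at most $2^{-n}$. Since $L_\nu(1)\overset d=\sigma_\nu(1)^{-\nu}$, one further stable variable suffices for the limits in Corollary \ref{cor:NW}.

\end{document}
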